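# Robust CSI Acquisition Near the Phase Transition: The Exact Worst-Case Noise Amplification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted ℓ₁ minimization with partial support information recovers a sparse massive MIMO channel once the training length passes a threshold. The guarantee of Shen, Zhang, Alsusa and Letaief bounds the error under bounded noise by a multiple of 1/γ, where γ is the number of real measurements per antenna in excess of the threshold. In this paper, we determine the worst-case error exactly to leading order, in the real block-sparse Gaussian model for which that guarantee is stated. We assume that the number M of antennas grows, that a positive fraction of the coefficients are active but missed by the prior, and that a positive fraction are neither active nor in the prior. If γ → 0 and γ√M → ∞, the largest ratio of error to noise level equals (Γ + o(1))/√γ in probability. The maximum is over all channel amplitudes and all noise vectors, including those that depend on the pilots. The constant Γ is explicit in terms of one-dimensional integrals. For a target amplification K with 1 ≪ K ≪ M^{1/4}, this identifies the required training beyond the threshold as (1 + o(1))Γ²M/K² real measurements, with a matching converse.**

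***Index Terms*—Massive MIMO, channel estimation, weighted ℓ₁ minimization, partial support information, phase transition, worst-case noise.**

## I. Introduction

Downlink training is a principal cost of frequency-division duplexing massive MIMO. Channels that are sparse in the angular domain can be learned from fewer pilots than antennas, and an estimate of their support lowers the cost further. Shen, Zhang, Alsusa and Letaief [1] quantified this saving for weighted ℓ₁ minimization. Their Theorem 5 and Proposition 8 give an explicit number δM such that slightly more than δM real measurements ensure exact recovery without noise.

The second part of their theorem concerns bounded noise. With 2N = (δ+γ)M real measurements and γ small, it bounds the error by about (4δ/γ)ε for every noise vector of norm at most ε. Uniformity in the noise matters here. Pilot contamination and quantization errors depend on the pilots, so they cannot be modeled as independent noise.

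A system that economizes on training operates at small γ, where this bound is largest. In this paper, we compute the true worst-case error in that regime, including its leading constant.

### A. Related Works

The bound of [1] specializes a result of Chandrasekaran, Recht, Parrilo and Willsky [2], which estimates the smallest singular value on the descent cone by Gordon's theorem [3]. For Gaussian matrices, the location of the noiseless threshold is known to be sharp [4], and optimal weights for block-sparse priors are known [5].

Exact error formulas are available for independent random noise [6]–[8]. At high signal-to-noise ratio, a tuned LASSO amplifies Gaussian noise by √(δ/γ) [8]. Oymak, Thrampoulidis and Hassibi [9] discuss the gap between this behavior and bounds of order 1/γ. Their own bound for adversarial noise [9, Prop. 2] is again of order 1/γ. Second-order conditions for stable group-sparse recovery are studied in [10], [11]. To our knowledge, no published result gives the exact worst-case amplification near the threshold.

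Two ideas in our proof are borrowed. Errors are measured by a Bregman distance relative to a dual certificate, as in [12]. We also condition a Gaussian matrix on a critical point and then apply a Gaussian comparison, as Celentano, Fan and Mei [13] did for the TAP free energy.

### B. Contributions

Our results hold in the regime of Assumption 1 below.

1) We prove that the worst-case amplification is (Γ_β + o(1))/√γ, where β is the ratio of the decoder's tolerance to the noise level. The upper bound holds simultaneously for all amplitudes and noise levels. The lower bound is attained as the noise level tends to zero.

2) We obtain the training needed for a prescribed amplification, with matching achievability and converse constants. We also show that, near the threshold, equality-constrained decoding has a strictly smaller worst-case error than decoding with the true noise level.

Like Theorem 5 of [1], our theorem concerns the real block-sparse problem (𝒫3) of that paper. We make no claim about the structured real form of a complex pilot matrix.

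### C. Organization and Notations

Section II gives the model. Section III states the results and the lemmas behind them. Section IV evaluates the constants, and Section V concludes. The proofs of the lemmas and of the theorem are in the appendices.

*Notations:* |·| is the Euclidean norm or a cardinality, and x₊ = max(x,0). "W.h.p." means with probability tending to one. Limits of random quantities are in probability. Bounds written with C, c or O(·) hold w.h.p., with constants independent of M.

## II. System Model

### A. Channel and Partial Support Information

Each complex angular coefficient is a block $x_i\in\mathbb R^2$, $1\le i\le M$. With $n=2N$, the receiver observes
$$y=Ax+e,\qquad |e|\le\epsilon ,$$
where $A\in\mathbb R^{n\times2M}$ has independent $\mathcal N(0,1/n)$ entries. Let $T$ be the support and $\widehat T$ its estimate, both independent of $A$. Put
$$T_0=\widehat T,\qquad T_1=T\setminus\widehat T,\qquad T_2=(T\cup\widehat T)^c,\qquad \pi_j=|T_j|/M .$$
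In the notation of [1], $\pi_0=\hat s/M$ and $\pi_1=(s-\alpha\hat s)/M$.

Fix unit vectors $\sigma_i\in\mathbb R^2$ for $i\in T_1$. Let $\mathcal X$ consist of the channels that are arbitrary on $T_0$, satisfy $x_i=|x_i|\sigma_i$ on $T_1$, and vanish on $T_2$.

### B. Decoder and Worst-Case Amplification

For fixed $\beta\ge0$, consider
$$\min_{\hat x}\ \sum_{i\notin\widehat T}|\hat x_i|\quad\text{subject to}\quad |A\hat x-y|\le\beta\epsilon. \tag{1}$$
The case $\beta=1$ is (𝒫3) of [1], and $\beta=0$ is equality-constrained decoding. The *worst-case amplification* is
$$\kappa_\beta=\sup |\hat x-x|/\epsilon ,$$
where the supremum is over $x\in\mathcal X$, $\epsilon>0$, $|e|\le\epsilon$ and all minimizers $\hat x$ of (1).

Let $r$ have the Rayleigh density $re^{-r^2/2}$. Define $t$, $\delta$ and $\gamma$ by
$$\pi_1t=\pi_2\mathbb E(r-t)_+,\qquad \delta=2\pi_0+\pi_1(2+t^2)+\pi_2\mathbb E(r-t)_+^2,\qquad \gamma=\frac nM-\delta. \tag{2}$$
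This $t$ minimizes the expression for $\delta$, and $\delta M$ is the bound of [1, Prop. 8]. Comparison with $t=0$ gives $\delta<2$.

*Assumption 1:* As $M\to\infty$, the proportions $\pi_j$ converge, the limits of $\pi_1$ and $\pi_2$ are positive, $\gamma\to0$, and $\gamma\sqrt M\to\infty$.

The last condition places $n$ outside the $O(\sqrt M)$ transition window. In this regime, [1] gives $\kappa_1\le(4\delta+o(1))/\gamma$ w.h.p.

## III. Near-Threshold Analysis

### A. Main Result

The following quantities are evaluated at the limiting proportions. Let $d=(r-t)_+/t$ and
$$m=\pi_2\mathbb E\frac d{1+d},\qquad \Xi=t^2\big(\pi_1+\pi_2e^{-t^2/2}\big),\qquad L(\tau)=\pi_2\mathbb E\frac{\tau d}{\tau+d}-m\tau ,$$
$$\Lambda(a)=\sup_{\tau>0}\big\{(1-a)L(\tau)+a\tau\Xi\big\},\qquad
\Gamma_\beta=\delta\max_{0\le a\le1}\frac{1+\beta\sqrt a}{\sqrt{\Lambda(a)}}. \tag{3}$$
Integration by parts and (2) give
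$$\delta-m=2\pi_0+2\pi_1+\pi_2e^{-t^2/2},\qquad \pi_2e^{-t^2/2}-m=\pi_1t^2. \tag{4}$$

The function $L$ is strictly concave, with $L(0)=L(1)=0$, $L'(0)=\pi_1t^2$ and $L'(\infty)=-m$. It therefore has a unique maximizer $\tau_*\in(0,1)$, and $\Lambda(0)=L(\tau_*)>0$. The function $\Lambda$ is convex, finite and continuous on $[0,a_*]$, where $a_*=m/(m+\Xi)$, and it is infinite beyond $a_*$. Finally, $\tau_*\Xi\ge\tau_*L'(0)\ge L(\tau_*)$, so $\Lambda(a)\ge\Lambda(0)$.

**Theorem 1:** Under Assumption 1, for every fixed $\beta\ge0$,
$$\sqrt\gamma\,\kappa_\beta\longrightarrow\Gamma_\beta\quad\text{in probability.}$$
The limit is unchanged if the supremum is restricted to one channel in $\mathcal X$ that is nonzero at every index of $T_1$.

*Proof:* See Appendix E. ■

Substituting $\gamma=(c+o(1))\Gamma_\beta^2/K^2$ gives the required training.

**Corollary 2:** Let the proportions be as in Assumption 1, and let $K\to\infty$ with $K=o(M^{1/4})$. Suppose that, for a constant $c>0$,
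$$2N=\delta M+(c+o(1))\,\Gamma_\beta^2M/K^2 .$$
Then $\mathbb P(\kappa_\beta\le K)\to1$ if $c>1$, and $\mathbb P(\kappa_\beta\le K)\to0$ if $c<1$.

For the same guarantee, the bound of [1] asks for $\delta M+(4\delta+o(1))M/K$ measurements.

Since $\Lambda(0)\le\Lambda(a)\le\Lambda(0)+Ca$ on $[0,a_*]$, we also have
$$\Gamma_0<\Gamma_\beta\le(1+\beta\sqrt{a_*})\,\Gamma_0\qquad(\beta>0).$$
Thus $\beta=0$ is the best fixed tolerance near the threshold.

The theorem also applies to the weighted LASSO with any positive penalty. Its output solves (1) with $\beta=0$ and data $A\hat x$. Hence w.h.p. $|\hat x-x|\le(\Gamma_0+o(1))\gamma^{-1/2}|A(\hat x-x)|$.

### B. Geometry Near the Threshold

We build one approximate dual certificate together with an approximate null vector, and call this pair the *anchor*. Every strongly amplified error turns out to be nearly parallel to the null vector. Its length is governed by a quadratic form in the displacement of the certificate.

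From now on, $B=\sqrt{n/M}\,A=G/\sqrt M$, where $G$ is standard Gaussian. On both $\mathbb R^{2M}$ and $\mathbb R^n$ we use
$$\langle a,b\rangle=a^{\mathsf T}b/M,\qquad \|a\|=|a|/\sqrt M,\qquad \overline\sum=M^{-1}\sum .$$
After rotating blocks, $\sigma_i=(1,0)$ on $T_1$. Set $\sigma_i=0$ elsewhere, and define
$$\mathcal K(b,t')=\{q:\ q_i=b\sigma_i\text{ on }T_0\cup T_1,\ |q_i|\le t'\text{ on }T_2\}.$$
For a standard Gaussian $g\in\mathbb R^{2M}$, let $z$ be $g$ minus its projection on $\mathcal K(t,t)$. Then $z_i=g_i$ on $T_0$, $z_i=g_i-t\sigma_i$ on $T_1$, and $z_i=(|g_i|-t)_+g_i/|g_i|$ on $T_2$. In particular, $\mathbb E\|z\|^2=\delta$.

The *labeled law* of $h\in\mathbb R^{2M}$ is the empirical law of the pairs (class of $i$, $h_i$). Put $\mu=(\gamma/\sqrt M)^{1/2}$, so that $\mu=o(\gamma)$ and $\mu\sqrt M\to\infty$. All the lemmas are under Assumption 1.

**Lemma 3 (anchor):** On an enlarged probability space there are $h_0,q_0,u_0,\theta$, and a standard Gaussian matrix $W$ independent of them, with the following properties. Write
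$$S=\{i\in T_2:h_{0,i}\ne0\},\qquad S_\zeta=\{i\in T_2:|q_{0,i}|>t-\zeta\}.$$

(a) $q_0\in\mathcal K(t(1+\theta),t)$, and $q_{0,i}=th_{0,i}/|h_{0,i}|$ on $S$. Moreover, $\|Bh_0\|+\|B^{\mathsf T}u_0-q_0\|=O(\mu)$.

(b) $\|u_0\|\to1$ and $2\pi_1t^2\theta/\gamma\to1$. The labeled law of $h_0$ converges in Wasserstein-2 distance to the limiting labeled law of $z$. For each fixed $\zeta\in(0,t/4)$, w.h.p. $|S_\zeta|\le(\pi_2e^{-t^2/2}+C\zeta)M$.

(c) With $P_u$ and $P_h$ the projections on $u_0^\perp$ and $h_0^\perp$,
$$\big\|B-u_0q_0^{\mathsf T}/|u_0|^2-P_uWP_h/\sqrt M\big\|_{\rm op}\to0 .$$

*Proof:* See Appendix A. ■

Since $S\subset S_\zeta$, part (b) implies
$$\|h_0\|^2\to\delta,\qquad |S|/M\to\pi_2e^{-t^2/2},\qquad \overline{\sum_{S}}|h_{0,i}|\to\pi_1t. \tag{5}$$
It also implies that the numbers $d_i=|h_{0,i}|/t$, $i\in S$, have the limiting law of $d$ given $d>0$. We write
$$\hat u_0=\frac{u_0}{\|u_0\|},\qquad \hat q_0=\frac{q_0}{\|u_0\|},\qquad \bar u=\frac{u_0}{1+\theta},\qquad \bar q=\frac{q_0}{1+\theta}.$$

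**Lemma 4 (rigidity):** W.h.p., the following holds for all $h,q$ such that $q_i=th_i/|h_i|$ whenever $i\in T_2$ and $h_i\ne0$. If $p=q-\bar q$ and $h=\rho h_0+k$ with $k\perp h_0$, then
$$\|k\|\le C\Big(\|Bh\|+\mu\|h\|+\Big(\|h\|\,\overline{\sum_{T_2}}|h_i||p_i|^2\Big)^{1/2}\Big).$$

*Proof:* See Appendix B. ■

In a block $i\in S$, use a radial coordinate along $q_{0,i}$ and a tangential coordinate perpendicular to it. Let $\mathcal C$ consist of these radial coordinates and all coordinates of the blocks in $T_0\cup T_1$. By (4) and (5),
$$|\mathcal C|/M\to\delta-m,\qquad \|(\hat q_0)_{\mathcal C}\|^2\to\Xi .$$
The vector $h_0$ is supported on $\mathcal C$.

For $R>0$, put $D_j=R$ on $\mathcal C$, $D_j=\min(d_i,R)$ on the tangential coordinate of $i\in S$, and $D_j=0$ elsewhere. For a set $I$ of blocks, let $Q_I(p)=\overline\sum D_jp_j^2$, where the sum runs over the coordinates outside $I$.

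**Lemma 5 (curvature):** Given $\tau,\iota>0$, there are $R,\zeta>0$ such that w.h.p., for all $|I|\le\zeta M$ and all $v=\eta\hat u_0+v^\perp$ with $v^\perp\perp u_0$,
$$Q_I(B^{\mathsf T}v)\ge L(\tau)\|v^\perp\|^2+\tau\Xi\eta^2-\iota\|v\|^2 .$$

*Proof:* See Appendix C. ■

**Lemma 6 (extremal direction):** For each $a\in(0,a_*)$, there are random vectors $v_1$ and $\tilde p$, with $\|v_1\|=1$ and $\tilde p_{\mathcal C}=0$, such that
$$\langle v_1,\hat u_0\rangle\to-\sqrt a,\quad \|B^{\mathsf T}v_1-\tilde p\|\to0,\quad \overline{\sum_S}d_i(\tilde p_i^{\rm tan})^2\to\Lambda(a),\quad \overline{\sum_i}|\tilde p_i|^4=O(1).$$

*Proof:* See Appendix D. ■

## IV. Numerical Results

The values below come from quadrature of (2) and (3). They are limits, and we report no finite-size simulations.

Take the proportions of [1, Fig. 3] with accuracy $\alpha=0.6$, namely $(\pi_0,\pi_1,\pi_2)=(0.25,0.05,0.70)$. Then $t\approx1.67$, $\delta\approx0.81$, $\Gamma_0\approx7.7$ and $\Gamma_1\approx7.9$. The worst-case amplification of (𝒫3) is thus about $7.9/\sqrt\gamma$, while the bound of [1] is about $3.2/\gamma$.

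Formula (3) also measures the cost of worst-case noise relative to the value $\sqrt{\delta/\gamma}$ for Gaussian noise. Since $(\tau+d)(1+d)\ge d(1+\sqrt\tau)^2$, for $0<\tau<1$ we have
$$L(\tau)=\pi_2\,\mathbb E\frac{\tau(1-\tau)d}{(\tau+d)(1+d)}\le\pi_2e^{-t^2/2}\,\frac{\tau(1-\sqrt\tau)}{1+\sqrt\tau}<0.091\,\delta .$$
Hence the ratio $\Gamma_0/\sqrt\delta$ exceeds $3.3$ for all admissible proportions.

Finally, $\Lambda(0)\le\pi_1t^2$, so $\Gamma_0\to\infty$ when $\pi_1\to0$ with $\pi_0\in(0,1)$ fixed. A prior that misses almost nothing therefore has a low threshold but a large amplification constant.

## V. Conclusions

Under Assumption 1, we have found the leading term of the worst-case error of weighted ℓ₁ minimization in the real block-sparse Gaussian model. This determines the training needed for a prescribed robustness near the threshold. The exact amplification at a fixed positive $\gamma$, and inside the transition window, is not addressed here.

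## Appendix A
## Proof of Lemma 3

**Tools.** Gordon's comparison [3], [14] states the following. Let $a(\cdot)$ and $b(\cdot)$ be continuous maps from compact index sets to Euclidean unit spheres, and let $\psi$ be continuous. With independent standard Gaussian vectors $g,g'$,
$$\mathbb P\{\min\max\,(b^{\mathsf T}Ga+\psi)<c\}\le2\,\mathbb P\{\min\max\,(g^{\mathsf T}a+g'^{\mathsf T}b+\psi)\le c\}.$$
We use two special cases, with $g\in\mathbb R^{2M}$ and $g'\in\mathbb R^n$. For compact $X\subset\{\|h\|=1\}$,
$$\mathbb P\{\min_X(\|Bh\|+\psi(h))<c\}\le2\,\mathbb P\{\|g'\|-\max_X(\langle g,h\rangle-\psi(h))\le c\}. \tag{6}$$
For any set $\mathcal P$, with distances measured by $\|\cdot\|$,
$$\mathbb P\{\exists u:\|u\|=1,\ \mathrm{dist}(B^{\mathsf T}u,\mathcal P)<c\}\le2\,\mathbb P\{\mathrm{dist}(g,\mathcal P)\le\|g'\|+c\}. \tag{7}$$
To obtain (7), apply the comparison to $G^{\mathsf T}$, minimize over pairs $(u,p)$, and exhaust the closure of $\mathcal P$ by compact sets.

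We also use that the singular values of a standard Gaussian $k\times l$ matrix, $k>l$, lie in $[\sqrt k-\sqrt l-x,\ \sqrt k+\sqrt l+x]$ with probability at least $1-2e^{-x^2/2}$ [15].

**Step 1: construction.** Let $J(h)=t\sum_{T_2}|h_i|$ on the hyperplane $\langle\sigma,h\rangle=-\pi_1t$, and $J=+\infty$ off it. Let $\xi=(\xi_1,\xi_2)\in\mathbb R^{2M}\times\mathbb R^n$ be an independent standard Gaussian vector. Let $h_0$ be the unique minimizer of
$$J(h)+\tfrac\mu2|h|^2+\mu\xi_1^{\mathsf T}h+\tfrac1{2\mu}|Bh-\mu\xi_2|^2 .$$
Equivalently, for a unique $q_0\in\partial J(h_0)$ and a unique $u_0$,
$$B^{\mathsf T}u_0-q_0-\mu h_0=\mu\xi_1,\qquad Bh_0+\mu u_0=\mu\xi_2. \tag{8}$$
The subgradient $q_0$ has the form stated in (a), and this defines $\theta$.

**Step 2: boundedness.** Pair the equations (8) with $h_0$ and $u_0$ and subtract. This gives $\langle q_0,h_0\rangle\le\mu\|\xi\|^2/4$. Also,
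$$\langle q_0,h_0\rangle=t\,\overline{\sum_{T_2}}|h_{0,i}|-(1+\theta)\pi_1t^2. \tag{9}$$
Project the first equation of (8) on $\sigma^\perp$. The projection of $q_0$ has norm at most $t$. Since $\delta<2$, the projected matrix $B^{\mathsf T}$ has smallest singular value at least $c$. Hence $\|u_0\|\le C(1+\mu\|h_0\|)$, and then $|\theta|\le C(1+\mu\|h_0\|)$ by (8).

Apply (6) with $\psi(h)=t\overline\sum_{T_2}|h_i|$. Here $\max(\langle g,h\rangle-\psi(h))\le\mathrm{dist}(g,\mathcal K(0,t))$, whose square tends to $\delta-\pi_1t^2<\delta$. Thus w.h.p. $\|Bh\|+\psi(h)\ge c\|h\|$ for all $h$.

At $h=h_0$, (8) and (9) now give $\|h_0\|\le C(1+\mu\|h_0\|)$. So $\|h_0\|$, $\|u_0\|$ and $\theta$ are bounded. This proves (a), and shows that $\langle q_0,h_0\rangle=O(\mu)$. The hyperplane constraint gives $\|h_0\|\ge t\sqrt{\pi_1}$.

**Step 3: the margin and the laws.** Let $\varphi(h)=t\langle\sigma,h\rangle+t\overline\sum_{T_2}|h_i|$ be the support function of $\mathcal K(t,t)$. Then $\langle g,h\rangle-\varphi(h)\le\langle z,h\rangle$. By (9), $\varphi(h_0)=\theta\pi_1t^2+O(\mu)$. Applying (6) with $\psi=\varphi$ therefore gives
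$$\theta\pi_1t^2\ge\big(\sqrt{\delta+\gamma}-\sqrt\delta-o(\gamma)\big)\|h_0\|. \tag{10}$$
In particular, w.h.p. $\theta>0$, and then $\|u_0\|\ge c$ by (a).

Put $\Psi(b,t')=2\pi_0+\pi_1(2+b^2)+\pi_2\mathbb E(r-t')_+^2$. Uniformly over bounded $b,t'\ge0$,
$$\mathrm{dist}^2(g,\mathcal K(b,t'))=\Psi(b,t')+O_{\mathbb P}(M^{-1/2}).$$
For uniformity in $t'$, write $(r-t')_+^2=2\int_{t'}^\infty(r-x)_+dx$ and integrate the standard deviation of the empirical mean over $x\ge0$.

Apply (7) to the union of the sets $\mathcal K(b,t')$ with $0\le t'\le b\le C$ and $\Psi(b,t')\ge\delta+(1+\iota)\gamma$. The vector $\hat q_0$ is within $O(\mu)$ of $B^{\mathsf T}\hat u_0$, so w.h.p. it is outside this union, for every fixed $\iota>0$. With $t'=t/\|u_0\|$, it follows that
$$\delta+\pi_1(t'-t)^2+2\theta\pi_1t'^2\le\Psi((1+\theta)t',t')\le\delta+(1+o(1))\gamma .$$
The first inequality uses the strong convexity of $t'\mapsto\Psi(t',t')$. Hence $\|u_0\|\to1$ and $2\theta\pi_1t^2\le(1+o(1))\gamma$.

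Next, let $X$ consist of the unit vectors $h$ for which the labeled law of $\sqrt\delta h$ is at distance at least $\iota$ from the limiting labeled law of $z$. W.h.p. every $h\in X$ is at distance at least $c\iota$ from $z/\|z\|$, and so $\langle z,h\rangle\le\sqrt\delta-c'\iota^2$. By (6), $\|Bh\|+\varphi(h)$ is bounded away from zero on $X$.

This quantity tends to zero at $h_0/\|h_0\|$. The labeled law of $\sqrt\delta h_0/\|h_0\|$ therefore has the same limit as that of $z$. Since $\langle\sigma,h_0\rangle=-\pi_1t=\mathbb E\langle\sigma,z\rangle$, we get $\|h_0\|\to\sqrt\delta$. Now (10) yields $2\theta\pi_1t^2\ge(1-o(1))\gamma$.

For the bound on $S_\zeta$, let $\mathcal P$ consist of the vectors $p\in\mathcal K(b,t')$, $0\le t'\le b\le C$, such that $|p_i|\ge t-2\zeta$ for at least $(\pi_2e^{-(t-3\zeta)^2/2}+\zeta)M$ indices of $T_2$. W.h.p., for every such $p$, at least $\zeta M/2$ of these indices have $|g_i|\le t-3\zeta$. With $\Pi$ the projection on $\mathcal K(b,t')$,
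$$\|g-p\|^2\ge\|g-\Pi g\|^2+\|p-\Pi g\|^2\ge\delta-o(1)+\zeta^3/2 .$$
By (7), $\hat q_0\notin\mathcal P$ w.h.p. This completes (b).

**Step 4: the conditional law.** Put $\omega=h_0+q_0$, so that $h_0=\mathrm{prox}_J(\omega)$. For fixed $G$, (8) defines a Lipschitz bijection $F_G:(\omega,u_0)\mapsto\xi$.

For almost every $\omega$, the derivative $P$ of $\mathrm{prox}_J$ exists and satisfies $0\preceq P\preceq I$. With $E=I-(1-\mu)P$, the Jacobian matrix of $F_G$ is
$$\mu^{-1}\begin{pmatrix}-E&B^{\mathsf T}\\BP&\mu I\end{pmatrix}.$$
Up to a factor independent of $G$, its absolute determinant is $e^{\ell(G)}$, where
$$\ell(G)=\log\det(I+BVB^{\mathsf T}),\qquad V=PE^{-1}/\mu,\qquad 0\preceq V\preceq\mu^{-2}I .$$
The gradient of $\ell$ in $B$ is $2(I+YY^{\mathsf T})^{-1}YV^{1/2}$, with $Y=BV^{1/2}$. Its operator norm is at most $1/\mu$. Hence $\ell$ is $(2/\mu)$-Lipschitz in $G$ for the Frobenius norm.

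By the area formula, the density of $G$ given $(\omega,u_0)$ is proportional to
$$\exp\big(-\tfrac12|G|_F^2-\tfrac12|F_G(\omega,u_0)|^2+\ell(G)\big).$$
Write $G=G_\perp+G_\parallel$ with $G_\perp=P_uGP_h$. The term $F_G(\omega,u_0)$ depends only on $G_\parallel$. Given $(\omega,u_0,G_\parallel)$, the matrix $G_\perp$ therefore has density proportional to $e^\ell$ relative to the standard Gaussian law on its subspace.

Talagrand's transport inequality and the Gaussian logarithmic Sobolev inequality bound the squared Wasserstein-2 distance to that Gaussian law by the relative Fisher information [16, Chs. 5–6]. Here the information is at most $4/\mu^2$. We can thus couple $G_\perp$ with a conditionally standard Gaussian $W_\perp$ on the same subspace, so that $\mathbb E|G_\perp-W_\perp|_F^2\le4/\mu^2=o(M)$.

Complete $W_\perp$ by independent Gaussians to a matrix $W$. It is standard Gaussian and independent of $(\omega,u_0)$. Finally, (a) gives $G_\parallel/\sqrt M=u_0q_0^{\mathsf T}/|u_0|^2+O(\mu)$ in operator norm. This proves (c). ■

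## Appendix B
## Proof of Lemma 4

Fix a small $\zeta$. For $|I|\le\zeta M$, let $V_I$ be the space of vectors whose blocks are parallel to $q_{0,i}$ on $S_\zeta\setminus I$ and zero on $T_2\setminus(S_\zeta\cup I)$. It contains $h_0$. By (4) and Lemma 3(b), its dimension is at most $(\delta-m+C\zeta)M$.

Condition on the anchor. The restriction of $P_uW/\sqrt M$ to $V_I$ has smallest singular value at least $c$, except with probability $e^{-c'M}$. Here $c,c'$ do not depend on small $\zeta$. For $\zeta$ small enough, a union bound covers all $I$.

Take $I=\{i:|h_i|^2>\|h\|^2/\zeta\}$, and let $k''$ be the component of $k$ orthogonal to $V_I$. It is also the component of $h$ orthogonal to $V_I$.

On $S_\zeta\setminus I$, we have $|k_i''|\le|h_i||p_i|/t$, because $h_i=|h_i|q_i/t$ and $\bar q_i$ is parallel to $q_{0,i}$. On $T_2\setminus(S_\zeta\cup I)$, a nonzero $h_i$ forces $|p_i|\ge\zeta$, so $|k_i''|\le|h_i||p_i|/\zeta$. Hence
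$$\|k''\|^2\le C\|h\|\,\overline{\sum_{T_2}}|h_i||p_i|^2 .$$
Since $P_hk=k$, Lemma 3(c) gives $\|Bk\|\ge(c-o(1))\|k\|-C\|k''\|$. Lemma 3(a) gives $\|Bk\|\le\|Bh\|+C\mu\|h\|$. These three estimates prove the lemma. ■

## Appendix C
## Proof of Lemma 5

By homogeneity and continuity, we may take $\|v^\perp\|=1$. By Lemma 3(c),
$$B^{\mathsf T}v=\eta\hat q_0+\chi h_0+W^{\mathsf T}v^\perp/\sqrt M+o(1)\|v\|,\qquad|\chi|\le C .$$
Condition on the anchor. Let $\mathcal P$ be the set of $p$ such that, for some $|I|\le\zeta M$, $\eta\in\mathbb R$ and $|\chi|\le C$,
$$Q_I(\eta\hat q_0+\chi h_0+p)\le L(\tau)+\tau\Xi\eta^2-\tfrac\iota2(1+\eta^2).$$
The weights $D_j$ are bounded, so it suffices to show that w.h.p. no $W^{\mathsf T}v^\perp/\sqrt M$ lies in $\mathcal P$. By (7), applied to the restriction of $W$ to $u_0^\perp$, it is enough that $\mathrm{dist}^2(g,\mathcal P)\ge\delta+c$ w.h.p.

Put $w_j=\tau D_j/(\tau+D_j)$. For real $a,b$, we have $D_ja^2+\tau(b-a)^2\ge w_jb^2$. Summing over the coordinates outside $I$ gives
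$$Q_I(\eta\hat q_0+\chi h_0+p)+\tau\|g-p\|^2\ge\overline{\sum_{j\text{ outside }I}}w_j(\eta\hat q_{0,j}+\chi h_{0,j}+g_j)^2. \tag{11}$$
First consider this sum over all coordinates. The cross terms involving $g$ are $o(1)(1+\eta^2)$. So is the $\eta\chi$ term, because $w_j$ is constant on the support of $h_0$ and $\langle\hat q_0,h_0\rangle\to0$. The $\chi^2$ term is nonnegative.

As $M\to\infty$ and then $R\to\infty$, the two remaining terms satisfy
$$\overline\sum w_j\hat q_{0,j}^2\to\tau\Xi,\qquad \overline\sum w_jg_j^2\to\tau(\delta-m)+\pi_2\mathbb E\frac{\tau d}{\tau+d}=\tau\delta+L(\tau).$$
The squares of the entries of $\hat q_0$, $h_0$ and $g$ are uniformly integrable, and $w_j\le\tau$. For small $\zeta$, deleting $I$ therefore changes the sum by an arbitrarily small multiple of $1+\eta^2$.

Choose $R$ and $\zeta$ so that the right side of (11) is w.h.p. at least $\tau\delta+L(\tau)+\tau\Xi\eta^2-\frac\iota4(1+\eta^2)$. Then every $p\in\mathcal P$ satisfies $\tau\|g-p\|^2\ge\tau\delta+\iota/4$. ■

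## Appendix D
## Proof of Lemma 6

Condition on the anchor, and regard the columns of $W$, in the radial and tangential frames, as projected on $u_0^\perp$. Define
$$\mathcal N=\{v\in u_0^\perp:\ W_{\mathcal C}^{\mathsf T}v\text{ is a multiple of }(\hat q_0)_{\mathcal C}\}.$$
This space has dimension $n-|\mathcal C|=(m+o(1))M$.

Let $v_*$ be the least-norm solution of $W_{\mathcal C}^{\mathsf T}v/\sqrt M=(\hat q_0)_{\mathcal C}$. By the inverse Wishart law, $\|v_*\|^2$ equals $M\|(\hat q_0)_{\mathcal C}\|^2$ divided by a chi-square variable with $n-|\mathcal C|$ degrees of freedom. Thus $\|v_*\|^2\to\Xi/m$. With $f=v_*/\|v_*\|$, every $v\in\mathcal N$ satisfies
$$W_{\mathcal C}^{\mathsf T}v/\sqrt M=\frac{\langle v,f\rangle}{\|v_*\|}(\hat q_0)_{\mathcal C}. \tag{12}$$

Let $Y$ consist of the tangential columns of $W/\sqrt M$, projected on $\mathcal N$. Given $W_{\mathcal C}$, it has independent $\mathcal N(0,1/M)$ entries in an orthonormal basis of $\mathcal N$. Put $H=Y\,\mathrm{diag}(d_i)\,Y^{\mathsf T}$.

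By the Marchenko–Pastur theorem [17], the spectral distribution of $H$ converges. The Stieltjes transform $Z(\lambda)$ of the limit satisfies
$$\lambda=-\frac1Z+\pi_2\mathbb E\frac d{1+mdZ}.$$
With $Z=1/(m\tau)$, this equation reads $\lambda=L(\tau)$. By [18, Thm. 4.2], if the right side has positive derivative at some $Z>0$, its value $\lambda$ lies outside the limiting support and $Z=Z(\lambda)$. This applies to every $\tau>\tau_*$. So the support lies in $[\Lambda(0),\infty)$, and at $\lambda=L(\tau)$,
$$Z(\lambda)=\frac1{m\tau},\qquad Z'(\lambda)=-\frac1{m\tau^2L'(\tau)} .$$

Since $0<a<a_*$, there is a $\tau>\tau_*$ with $(1-a)L'(\tau)+a\Xi=0$. It attains the supremum defining $\Lambda(a)$. Put
$$\lambda=L(\tau),\qquad F(x)=\frac1{\max(x,\Lambda(0))-\lambda},\qquad v^\perp=F(H)f .$$
The law of $Y$ is invariant under rotations of $\mathcal N$. When computing the law of $Y^{\mathsf T}v^\perp$ and of the following scalars, we may therefore take $f$ uniform on the sphere $\|f\|=1$ and independent of $Y$. The functions $F(x)$ and $xF(x)^2$ are bounded and continuous on $[0,\infty)$, so
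$$\langle f,v^\perp\rangle\to Z,\qquad\|v^\perp\|^2\to Z',\qquad\langle v^\perp,Hv^\perp\rangle\to Z+\lambda Z' .$$

Set
$$\eta=-\langle f,v^\perp\rangle/\|v_*\|,\qquad v=\eta\hat u_0+v^\perp,\qquad \tilde p=\eta\hat q_0+W^{\mathsf T}v^\perp/\sqrt M .$$
By (12), $\tilde p_{\mathcal C}=0$. Hence $\langle h_0,W^{\mathsf T}v^\perp/\sqrt M\rangle=-\eta\langle h_0,\hat q_0\rangle\to0$, and Lemma 3(c) gives $\|B^{\mathsf T}v-\tilde p\|\to0$. Also $\eta^2\to1/(m\tau^2\Xi)$. It follows that $\eta^2/\|v\|^2\to a$ and
$$\overline{\sum_S}d_i(\tilde p_i^{\rm tan})^2=\langle v^\perp,Hv^\perp\rangle=\tau\Xi\eta^2+L(\tau)\|v^\perp\|^2+o(1)=\Lambda(a)\|v\|^2+o(1).$$

Up to a factor $1+o(1)$, the vector $Y^{\mathsf T}F(H)f$ is conditionally Gaussian with covariance of bounded norm. The columns of $W$ indexed by $T_2\setminus S$ are independent of $v^\perp$. Gaussian concentration of the $\ell_4$ norm now gives $\overline\sum|\tilde p_i|^4=O(1)$. Dividing $v$ and $\tilde p$ by $\|v\|$ completes the proof. ■

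## Appendix E
## Proof of Theorem 1

Replace $A$ by $B$ and measure errors and noise by $\|\cdot\|$. This divides the amplification by $\sqrt{\delta+\gamma}$, so the required limit becomes $\Gamma_\beta/\sqrt\delta$.

Every subsequence has a further subsequence along which the conclusions of the lemmas hold almost surely, for a countable dense set of their parameters. We fix such a realization. All $o(1)$ terms below are then deterministic.

The matrix $B$ is onto and is injective on the blocks in $T_0$, so minimizers of (1) exist. For a minimizer $\hat x=x+h$, the optimality conditions give a vector $u$ such that $q=B^{\mathsf T}u$ is a subgradient of $t\sum_{i\notin\widehat T}|\hat x_i|$. Moreover,
$$\|u\|\le C,\qquad\|Bh\|\le(1+\beta)\epsilon,\qquad Bh=e-\beta\epsilon\,u/\|u\|\ \text{ if }u\ne0. \tag{13}$$
Put $v=u-\bar u$ and $p=q-\bar q$. Then $p=B^{\mathsf T}v+O(\mu)$ and $p=0$ on $T_0$. In particular,
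$$\langle p,h\rangle=\langle v,Bh\rangle+O(\mu)\|h\|. \tag{14}$$

On $T_2$, we have $h_i=|h_i|q_i/t$ and $|\bar q_i|\le t/(1+\theta)$. Expanding $|p_i|^2$ gives
$$2t\,p_i^{\mathsf T}h_i=|h_i|\big(t^2-|\bar q_i|^2+|p_i|^2\big)\ge|h_i|\big((2-o(1))t^2\theta+|p_i|^2\big). \tag{15}$$
On $T_1$, we have $\bar q_i=t\sigma_i$, and hence $p_i^{\mathsf T}x_i\le0$. Therefore
$$2t\,p_i^{\mathsf T}h_i\ge2t\,p_i^{\mathsf T}\hat x_i=|\hat x_i||p_i|^2. \tag{16}$$

### A. Upper Bound

By scaling, it suffices to consider an arbitrary sequence of instances with $\|h\|=1$ and $\epsilon=O(\sqrt\gamma)$. By (13) and (14), $\langle p,h\rangle\to0$. Then (15), (16) and Lemma 4 give $h=\rho h_0+k$ with $\|k\|\to0$.

A negative $\rho$ would give $\langle p,h\rangle\ge-\overline\sum_{T_2}\bar q_i^{\mathsf T}h_i\ge c$. Hence $\rho\to\delta^{-1/2}$.

Fix $\tau,\iota>0$, and take $R$ from Lemma 5. Choose $\varsigma\to0$ so slowly that $|k_i|>\varsigma^2$ for only $o(M)$ indices. Let $I$ contain these indices, the indices of $S$ with $|h_{0,i}|<\varsigma$, and the indices of $T_1$ with $|\hat x_i|<tR\rho$.

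The second group has size $o(M)$ by Lemma 3(b). For the third group, the second coordinate of $h_i$ on $T_1$ is $h_i^{(2)}=|\hat x_i|p_i^{(2)}/t$. By (16), the normalized sum of $(h_i^{(2)})^2$ over this group is $O(\langle p,h\rangle)=o(1)$. But the empirical law of $h_i^{(2)}$ on $T_1$ tends to a nondegenerate Gaussian. The third group therefore also has size $o(M)$, and $|I|=o(M)$.

For $i\in S\setminus I$, we have $|h_i|=(1+O(\varsigma))\rho td_i$. The angle $\vartheta_i$ between $q_i$ and $q_{0,i}$ is $O(\varsigma)$. Since $p_i^{\rm rad}=t\cos\vartheta_i-t/(1+\theta)$ and $|p_i^{\rm tan}|=t|\sin\vartheta_i|$,
$$|p_i^{\rm rad}|\le t\theta+O(\varsigma)|p_i^{\rm tan}| .$$
Using $d_i\ge\varsigma/t$, we obtain
$$R(p_i^{\rm rad})^2\le O(\gamma^2)+O(\varsigma)\,d_i(p_i^{\rm tan})^2 .$$

Now sum (15) and (16). By (5) and Lemma 3(b), $2t\theta\,\overline\sum_{T_2}|h_i|=(1+o(1))\rho\gamma$. The preceding estimates then give
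$$2\langle p,h\rangle\ge(1-o(1))\,\rho\,\big(\gamma+Q_I(p)\big).$$
Write $v=\eta\hat u_0+v^\perp$. Lemma 5, (14) and $\mu=o(\gamma)$ imply
$$(1-o(1))\,\rho\,\big(\gamma+L(\tau)\|v^\perp\|^2+\tau\Xi\eta^2-2\iota\|v\|^2\big)\le2\langle v,Bh\rangle. \tag{17}$$

First take $\tau=\tau_*$ and $\iota=\Lambda(0)/4$. Since $\tau_*\Xi\ge\Lambda(0)$, (17) shows that $0<\|v\|=O(\sqrt\gamma)$. Hence $u\neq0$ and $u/\|u\|=\hat u_0+o(1)$.

Pass to a subsequence on which $\eta^2/\|v\|^2\to a$. By (13),
$$\langle v,Bh\rangle\le\epsilon\|v\|\,(1+\beta\sqrt a+o(1)).$$
Insert this in (17) and apply the arithmetic–geometric mean inequality. Then let $\iota\downarrow0$ and optimize over $\tau$. The result is
$$\limsup\frac{\sqrt\gamma}{\epsilon}\le\sqrt\delta\,\frac{1+\beta\sqrt a}{\sqrt{\Lambda(a)}}\le\frac{\Gamma_\beta}{\sqrt\delta}.$$

### B. Lower Bound

Fix $a\in(0,a_*)$ and take $v_1,\tilde p$ from Lemma 6. Fix a channel that is nonzero throughout $T_1$, and use the noise $e=\epsilon v_1$.

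For fixed $M$, let $\epsilon\downarrow0$. If $h/\epsilon$ is unbounded, there is nothing to prove. Otherwise, take a limit point of $(h/\epsilon,u,q)$ and denote it again by $(h,u,q)$. Since $\hat x\to x$, it satisfies
$$q=B^{\mathsf T}u\in\mathcal K(t,t),\qquad Bh=v_1-\beta u/\|u\|,\qquad h_i=|h_i|q_i/t\ \text{ on }T_2 .$$
In particular, $p=0$ on $T_0\cup T_1$, and (14) and (15) still hold. The amplification is at least $\|h\|$.

We first locate the certificate. For $i\in S$, put $b_i=t-q_i^{\rm rad}\ge0$, so that $p_i^{\rm rad}=t\theta/(1+\theta)-b_i$. Since $\langle p,h_0\rangle=O(\mu)$,
$$\overline{\sum_S}|h_{0,i}|\,b_i=(\tfrac12+o(1))\gamma .$$
The constraint $|q_i|\le t$ gives $(p_i^{\rm tan})^2\le2tb_i$. Therefore
$$\overline{\sum_S}d_i(p_i^{\rm tan})^2\le(1+o(1))\gamma. \tag{18}$$
By Markov's inequality, $b_i\le\sqrt\gamma$ outside a set $I$ of $o(M)$ indices. Here we include in $I$ the indices of $S$ with $|h_{0,i}|<\gamma^{1/4}$. Thus $Q_I(p)=O(\gamma)$. Lemma 5 with $\tau=\tau_*$ now gives $\|v\|+\|p\|=O(\sqrt\gamma)$. Consequently,
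$$\langle v_1,Bh\rangle=1+\beta\sqrt a+o(1). \tag{19}$$
Write $h=\rho h_0+k$ with $k\perp h_0$. By (14), (15) and Lemma 4,
$$\|k\|\le C\big(1+\sqrt\gamma\,\|h\|\big). \tag{20}$$

Fix $\iota>0$. Obtain $p'$ from $\tilde p$ by setting to zero the blocks with $|\tilde p_i|>R$ and the blocks in $S_\zeta\setminus S$. By the fourth-moment bound in Lemma 6, we can choose $R$ and $\zeta$ so that $\|\tilde p-p'\|\le\iota$. Since $\langle p',h_0\rangle=0$,
$$\langle v_1,Bh\rangle=\langle p',h\rangle+\rho\langle v_1,Bh_0\rangle+\langle B^{\mathsf T}v_1-p',k\rangle
\le\langle p',h\rangle+O(\mu)\|h\|+(\iota+o(1))\|k\| .$$

The vector $p'$ is supported on the tangential coordinates of $S$ and on $T_2\setminus S_\zeta$. On $S$, we have $h_i^{\rm tan}=|h_i|p_i^{\rm tan}/t$ and $|h_i|\le|\rho|td_i+|k_i|$. On $T_2\setminus S_\zeta$, we have $h_i=k_i$ and $|h_i|\le|k_i||p_i|/\zeta$. Hence
$$\langle p',h\rangle\le|\rho|\,\overline{\sum_S}d_i|\tilde p_i^{\rm tan}||p_i^{\rm tan}|+\frac{CR}\zeta\|k\|\|p\|
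\le(1+o(1))\|h\|\sqrt{\frac{\gamma\Lambda(a)}\delta}+o(1)\|k\| .$$
The last step uses Cauchy–Schwarz, (18), Lemma 6 and $|\rho|\le\|h\|/\|h_0\|$.

Combining these estimates with (19) and (20), we get
$$1+\beta\sqrt a-C\iota-o(1)\le\sqrt\gamma\,\|h\|\Big(\sqrt{\Lambda(a)/\delta}+C\iota+o(1)\Big),$$
where $C$ does not depend on $\iota$. Let $\iota\downarrow0$ and take the supremum over $a\in(0,a_*)$. By the continuity of $\Lambda$ on $[0,a_*]$, the lower limit of $\sqrt\gamma$ times the amplification is at least $\Gamma_\beta/\sqrt\delta$. ■
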